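# Data Removal at the Effective Dimension: Smaller Memory and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online deletion from models trained by regularized empirical risk minimization, when no training record is kept. Suriyakumar and Wilson remove $m$ of $n$ points in dimension $d$ using $O(d^2)$ memory. Their excess risk is $\tilde O(m/n+\sqrt d\,m^2/(\epsilon n^2))$ and their deletion capacity is of order $n\sqrt\epsilon/d^{1/4}$.

We replace $d$ by an effective dimension $k$. It is $O(s\log d)$ for an $s$-sparse model and $O(rp)$ for a $p\times p$ model of rank $r$. For every convex regularizer we obtain excess risk $\tilde O(1/n+m^2/n^2+km^4/(\epsilon^2n^4))$ and capacity $\tilde\Omega(n\sqrt\epsilon/k^{1/4})$ from $\tilde O(dk)$ memory. For smooth regularizers, and with no structural assumption, we reach the earlier capacity with only $\tilde O(d)$ memory. We also prove nearly matching memory lower bounds, which show that non-smooth regularizers can require polynomially more memory than smooth ones.

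## 1 Introduction

Laws granting a right to be forgotten oblige organizations to erase personal data on request. A trained model carries information about its training set, so the obligation extends to models. Retraining meets it, but requires keeping the remaining data and processing it again.

Newton-type removal avoids both costs [2, 3]. Suriyakumar and Wilson [1] made this approach online and extended it to non-smooth penalties such as the $\ell_1$ norm, the elastic net and the nuclear norm. These penalties are used because the model has far fewer than $d$ degrees of freedom. Yet Theorem 1 of [1] pays for noise in all $d$ coordinates, and its algorithm stores a $d\times d$ matrix. *Must the cost of removal be set by the ambient dimension?*

We make three contributions.

- *Removal at the effective dimension.* For any convex regularizer, $k$ replaces $d$ in the risk and the capacity, and $dk$ replaces $d^2$ in the memory. The certificate holds for every dataset, structured or not.
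- *Near-linear memory for smooth regularizers.* The capacity of [1, 2] is attained with $\tilde O(d)$ memory. The algorithm never computes the jackknife update. It samples the noisy update directly from noise vectors drawn during training.
- *Limits on memory.* Our trade-off between risk and memory for smooth regularizers is tight up to logarithms and an additive $d$. For non-smooth regularizers, about $dk$ bits are necessary to match the risk of retraining.

## 2 Related Work

Guo et al. [3] and Sekhari et al. [2] certify a Newton step by adding noise, and [2] introduced deletion capacity. The closest work to ours is [1]. Kuang and Xia [5] certify whole sequences of Newton updates for smooth penalties. Zou et al. [8] analyze Newton updates in a proportional high-dimensional regime.

Regehr, Kamath and Lowy [4] show that the retraining rate $1/n+m^2/n^2$ is minimax for $\epsilon\lesssim d$. They also square the error term in the analysis of the smooth Newton step. That term still grows with $d$, and the Hessian is still stored. Their optimal algorithm and that of Allouah et al. [12] use the retained data. Xie et al. [6] use a subsample of it, and Qiao et al. [7] store a vector for each record. We keep no records and assume nothing about their size. Huang and Canonne [9] study unlearning without side information, and Ghazi et al. [10] study the space needed for exact unlearning of hypothesis classes.

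Several of our tools come from elsewhere.

- Our $k$ is the Gaussian squared distance used in convex recovery and denoising [13, 14]. Gaussian width plays a similar role in private learning [15].
- Selecting among pre-drawn samples, block by block, comes from channel simulation [16, 17], which has also been used to compress private reports [18]. Ullah et al. [11] use rejection sampling for unlearning.
- The randomized Hadamard basis is from [19].
- Linearization along a training trajectory appears in [7, 20].

To our knowledge, the veto lists and the adaptive split of the noise between training time and removal time are new, as are the resulting bounds.

## 3 Methods and Results

**Learning.** Let $F=R+\pi$, where $R(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(z,\theta)$ and the penalty $\pi$ includes its weight. Let $\theta^*\in\mathbb R^d$ minimize $F$. For a dataset $W$, let $R_W$ be its average loss and let $\hat\theta_W$ minimize $R_W+\pi$.

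**Unlearning.** Training on a dataset $S$ of size $n$ produces a model $A(S)$ and a private state $T(S)$. Requests arrive online, and each supplies the record to be removed and its index. The set $U$ of requests so far has size at most $m$, where the budget $1\le m\le n/2$ is fixed in advance. Put $\rho=m/n$ and $W=S\setminus U$.

Write $X\approx_{\epsilon,\delta}Y$ if $\Pr(X\in E)\le e^\epsilon\Pr(Y\in E)+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 1 ($(\epsilon,\delta)$-unlearning [2]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-unlearning if, for every $S$ and every $U\subseteq S$ with $|U|\le m$,
$$\mathcal M(U,A(S),T(S))\approx_{\epsilon,\delta}\mathcal M(\emptyset,A(W),T(W)).$$

Both runs use the same public parameters. The *excess risk* is the largest value of $\mathbb E F(\tilde\theta)-F(\theta^*)$ over all rules that choose $U$ from $S\sim\mathcal D^n$, where $\tilde\theta$ is the output of $\mathcal M$. As in [4], the rule sees the data but not the mechanism's coins.

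### 3.1 Unlearning regularized models from pre-drawn noise

We treat the two cases of [1]. In both, every loss is twice continuously differentiable and satisfies
$$\mu I\preceq\nabla^2\ell\preceq CI,\qquad \nabla^2\ell\text{ is }M\text{-Lipschitz},\qquad\|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)\|\le L.\tag{1}$$
The last condition holds for $L/2$-Lipschitz losses. It is unchanged when a ridge term is moved from the penalty into the loss.

**Assumption 1 (Smooth regularizer).** After the regularizer is added to every loss, (1) holds on $\mathbb R^d$. We then set $\pi=0$.

**Assumption 2 (Non-smooth regularizer).** The penalty $\pi$ is proper, closed and convex, and (1) holds on its domain.

We choose units in which $\mu=L=1$ and put $\kappa=\max\{C,M\}$. The notation $O(\cdot)$ hides polynomials in $\kappa$. The notation $\tilde O(\cdot)$ also hides powers of $\Lambda=c_0\ln(\kappa nd/\delta)$, where $c_0$ is a large absolute constant. The letters $g,g',g_j,g'_j$ denote standard Gaussian vectors.

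**Effective dimension.** Fix a convex function $h:\mathbb R^d\to\mathbb R$, typically a multiple of the non-smooth part of the penalty. Define
$$k=\max\{1,\ \mathbb E\operatorname{dist}(g,\partial h(\theta^*))^2\}.$$
The following standard bounds are checked in Appendix B.

| Structure of $\theta^*$ | $h$ | Bound on $k$ |
|---|---|---|
| none | $0$ | $d$ |
| $s$-sparse | $\sqrt{2\ln d}\,\lVert\theta\rVert_1$ | $s(1+2\ln d)+1$ |
| $p\times p$, rank $r$ | $4\sqrt p\,\lVert\theta\rVert_*$ | $18rp+1$ |

**The learner.** Given a noise level $\sigma$, define
$$\Psi_W(\theta)=\theta-\tfrac1\kappa\nabla R_W(\theta),\qquad P(y)=\arg\min_\theta\ \tfrac12\|\theta-y\|^2+\tfrac1\kappa\pi(\theta)+2\sigma h(\theta).$$
Let $J=1$ under Assumption 1 and $J=\lceil\kappa\ln(n/m)\rceil$ under Assumption 2. The learner $A(W)$ starts at $\theta_0=\hat\theta_W$, iterates
$$y_j=\Psi_W(\theta_{j-1})+\sigma g_j,\qquad\theta_j=P(y_j),\tag{2}$$
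and returns $\theta_J$. On an empty request, $\mathcal M$ returns the learner's model. The state $T(S)$ is built with separate coins.

**The sampler.** The following routine samples approximately from $N(x,\tau^2I)$, where $x$ is a sum of at most $t$ vectors $x_i$ with $\|x_i\|\le r/t$. It reads the $x_i$ only through their inner products with vectors drawn in advance.

> **Algorithm 1: Veto sampler with parameters $(r,\tau,t)$.**
>
> Let $\nu=4\Lambda^2r^2/\tau^2$. Pad the dimension to a power of two $d'\le2d$. Suppose first that $\nu\le d'$.
>
> 1. *Prepare.* Take as a basis the rows of a normalized Hadamard matrix with random column signs. Group them into as few subspaces (*blocks*) of dimension at most $d'/\max\{1,\nu\}$ as possible. In each block draw a list of $\lceil8\Lambda\rceil$ independent standard Gaussian *codewords*.
> 2. *Veto.* Each $x_i$ vetoes each codeword $c$ independently with probability $1-\exp([\langle c,x_i\rangle/\tau]-1/t)$, where $[\cdot]$ clips to $[-1/t,1/t]$.
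> 3. *Output.* Take the first surviving codeword in each block, or zero if none survives. Return $\tau$ times their sum.
>
> If $\nu>d'$, average $p=\lceil\nu/d'\rceil$ independent runs with noise level $\tau\sqrt p$.
>
> In either case, drop the padding and project onto the ball of radius $r+\tau(\sqrt d+\sqrt{2\Lambda})$.

**The removal mechanism.** For a smooth penalty the jackknife update is a sum over the deleted points, so one call to the sampler suffices.

For a non-smooth penalty the update is nonlinear, and we simulate (2) step by step. Fresh noise could carry the iterates far from the points where derivatives were stored. We therefore draw most of the noise during training and take derivatives along the noisy path. We leave for the sampler only as much noise as $P$ can suppress.

> **Algorithm 2: Online removal.**
>
> **If the regularizer is smooth:**
>
> - *Training.* Let $a=\hat\theta_S$, $H=\nabla^2R_S(a)$ and $x_i=H^{-1}\nabla\ell(z_i,a)/n$. Store $a$ and prepare a sampler with parameters $(\rho,\sigma,m)$. If $n/m\le d$, toss all veto coins now and store, for each codeword, the indices that would veto it. Otherwise store $H^{-1}c$ for each codeword $c$.
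> - *Request $i$.* Apply the vetoes of $x_i$.
> - *Release.* Return $P(a+\zeta)$, where $\zeta$ is the sampler's output.
>
> **If the regularizer is not smooth:**
>
> - *Training.* Let $a_0=\hat\theta_S$. For $j=1,\dots,J$:
>   1. Set $u_j=\Psi_S(a_{j-1})$ and $\tau^2=\min\{\sigma^2,\rho^2/(8\kappa^2\Lambda)\}$. Draw $b\sim N(u_j,(\sigma^2-\tau^2)I)$.
>   2. While $\tau>\rho/(\kappa\sqrt d)$ and a fresh test vector $g'$ gives $\|P(b+\tau g')-P(b)\|>\rho/\kappa$: halve $\tau^2$, then add $N(0,\tau^2I)$ noise to $b$.
>   3. Set $b_j=b$, $\tau_j=\tau$, $a_j=P(b_j)$ and $Q_j=I-\nabla^2R_S(a_{j-1})/\kappa$.
>   4. Prepare a sampler with parameters $(3\rho,\tau_j,1)$ and store $Q_jc$ for each codeword $c$. Also store $a_{j-1}$, $u_j$, $b_j$ and $\sum_{z\in S}\nabla\ell(z,a_{j-1})$.
> - *Request $z$.* Subtract its gradients from the $J$ stored sums and decrease the record count.
> - *Release.* Start at $\theta_0=a_0$. For $j=1,\dots,J$, run sampler $j$ on $x=Q_j(\theta_{j-1}-a_{j-1})$ to get $\zeta_j$, and set
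> $$y_j=\Psi_W(a_{j-1})+(b_j-u_j)+\zeta_j,\qquad\theta_j=P(y_j).$$
> Return $\theta_J$.

The matrices $H^{-1}$ and $Q_j$ are symmetric, so the stored vectors give every inner product that the sampler needs.

**Guarantees.**

**Lemma 1 (Proximity to the Gaussian law).** Algorithm 1 has $O(\Lambda(1+\nu))$ codewords, which occupy $O(\Lambda(d+\nu))$ numbers in total. For fixed admissible $x_i$, its output is within total variation distance $O(t(d+\nu)e^{-\Lambda})$ of $N(x,\tau^2I)$.

**Theorem 1 (Unlearning, generalization and memory).** Suppose Assumption 1 or 2 holds. Let $\epsilon,\delta\in(0,1]$ and
$$\sigma\ge\sigma_0:=32\kappa\rho^2\sqrt{J\ln(20/\delta)}\,/\epsilon .$$
Then Algorithm 2 is $(\epsilon,\delta)$-unlearning and has excess risk $O(1/n+\rho^2+k\sigma^2)$. For $S\sim\mathcal D^n$, the expected number of stored numbers is
$$\tilde O\Big(d+\frac{\rho^2}{\sigma^2}\min\Big\{d,\frac nm\Big\}\Big)\ \text{ under Assumption 1},\qquad\tilde O\Big(dk+d\,\frac{1/n+\rho^2}{\sigma^2}\Big)\ \text{ under Assumption 2}.$$
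In particular, the choice $\sigma^2=\sigma_0^2+(1/n+\rho^2)/k$ gives
$$\mathbb E F(\tilde\theta)-F(\theta^*)=O\Big(\frac1n+\frac{m^2}{n^2}+\frac{k\,m^4\,J\ln(20/\delta)}{\epsilon^2n^4}\Big)\tag{3}$$
with $\tilde O(dk)$ memory in both cases.

The proofs are in Appendix A. The algorithm uses $k$ only through the choice of $\sigma$, and any upper bound on $k$ can replace it. A wrong guess affects the risk or the memory, but not the certificate.

#### 3.1.1 Deletion Capacity

**Definition 2 (Deletion capacity, after [2]).** The deletion capacity at level $\gamma$ is the largest budget $m$ for which the mechanism is $(\epsilon,\delta)$-unlearning and has excess risk at most $\gamma$.

**Theorem 2 (Deletion capacity).** Fix $\gamma>0$ and consider distributions of effective dimension at most $k\le d$. Put $X=k\ln(20/\delta)/\epsilon^2$. There are $c,n_0>0$, depending only on $\gamma$ and $\kappa$, such that for $n\ge n_0$ the capacity is at least

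- $\lfloor cnX^{-1/4}\rfloor$ under Assumption 1, with $\tilde O(d)$ memory;
- $\lfloor cn(X\ln X)^{-1/4}\rfloor$ under Assumption 2, with $\tilde O(dk)$ memory.

**Comparison to previous results.** The table omits logarithms and condition numbers.

| Method | Excess risk | Capacity | Memory at capacity |
|---|---|---|---|
| [1, Theorem 1] | $\rho+\sqrt d\rho^2/\epsilon$ | $n\sqrt\epsilon/d^{1/4}$ | $d^2$ |
| Here, non-smooth | $1/n+\rho^2+k\rho^4/\epsilon^2$ | $n\sqrt\epsilon/k^{1/4}$ | $dk$ |
| Here, smooth | $1/n+\rho^2+k\rho^4/\epsilon^2$ | $n\sqrt\epsilon/k^{1/4}$ | $d$ |

*Comparison of assumptions.* Conditions (1) follow [1]. We bound differences of gradients because a strongly convex function cannot be Lipschitz on $\mathbb R^d$, and we take a smooth penalty to have bounded Hessian. We need no incoherence, support stability or minimum signal condition.

*Comparison of computation.* A request needs at most $J$ gradient evaluations, and a release needs $J$ evaluations of the Euclidean proximal map $P$. The remaining arithmetic is nearly linear in the size of the state. In the non-smooth case a request takes only $O(Jd)$ arithmetic. In [1] each request takes $O(d^2)$ time, plus a proximal step in the Hessian norm when the penalty is not smooth.

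*Comparison of guarantees.* For smooth penalties and $k=d$, the squared form of (3) is the improvement observed in [4], and our gain is in memory. For structured models we gain in risk, capacity and memory together. For an unstructured model with a non-smooth penalty we gain the squared rate, but lose logarithmic factors in capacity and memory. Our dependence on $\kappa$ is not optimized and is larger than in [1].

## 4 How Much Memory Removal Needs

Say that a mechanism *uses $B$ bits* if everything it keeps from training, including the model, has a prefix-free encoding of expected length at most $B$.

**Theorem 3 (Memory lower bound).** There is an absolute constant $c>0$ with the following property. Set $(q,D)=(1,\min\{d,n/m\})$ in the smooth case and $(q,D)=(\lceil\log_2d\rceil,d)$ in the non-smooth case. Let $\epsilon\le1$, $\delta\le1/100$, $2\le s\le d$ and
$$\rho^2\le\gamma\le c\rho^2\min\{s,n/m\}/q^3 .$$
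Then there is a problem satisfying the corresponding assumption, with absolute constants in (1), for which the following holds. Suppose an $(\epsilon,\delta)$-unlearning mechanism uses $B$ bits and has excess risk at most $\gamma$ whenever $\theta^*$ is $s$-sparse. Then
$$B\ge c\,D\,\frac{s\rho^2}{q^2\gamma}.$$

To compare this with Theorem 1, count a stored number as logarithmically many bits.

- In the smooth case, let $\gamma$ be at least a large multiple of (3) and take $\sigma^2\asymp\gamma/k$. The two bounds then agree up to logarithms and the additive $d$.
- In the non-smooth case, both bounds are $\tilde\Theta(ds)$ at $\gamma\asymp\rho^2$. This risk is attained when $\sqrt n\le m\le\epsilon n/\sqrt{kJ\ln(20/\delta)}$.

For example, take $s=d$, constant $\epsilon$, $m\ge\sqrt n$ and $n/m=\tilde\Theta(\sqrt d)$. The retraining rate then costs $\tilde\Theta(d^{3/2})$ memory for smooth penalties and $\tilde\Theta(d^2)$ for non-smooth ones.

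*Proof of Theorem 3.* We hide a random matrix in the data. A deletion selects one of its columns, and an accurate output must reveal that column.

Let $p=\rho/100$, $t=\lceil C_1q^2\gamma/\rho^2\rceil$ and $b=\lfloor s/(1000t)\rfloor$, where $C_1$ is a large constant. For small $c$ we have $b\ge60q$ and $200t\le\min\{s,n/m\}/8$.

*The problem.* There are $\Gamma$ gadgets, each with $q'$ *query coordinates* and some *columns*. The vector $x$ has one coordinate for each column.

- In the smooth case, $\Gamma=\lfloor\min\{d/4,n/m\}\rfloor$ and $q'=1$. A gadget has one column, labelled $u=+1$, and its query coordinate is its coordinate of $x$. Put $\alpha=p$.
- In the non-smooth case, $\Gamma=200t$, and $q'\in[1,q]$ is the largest integer with $\Gamma2^{q'}\le d/4$. Gadget $i$ has query coordinates $w_i\in\mathbb R^{q'}$ and a column for each $u\in\{\pm1\}^{q'}$. Put $\alpha=p/(2q')$. The penalty is the indicator of the constraints $(w_i,x_i)\in\alpha\operatorname{conv}(\{0\}\cup\{(u,e_u)\}_u)$.

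In both cases $200t\le\Gamma\le n/m$, and the number $D'$ of columns lies in $[D/8,d/4]$. The parameter $\theta$ also contains a vector $y$, made of $\lfloor d/(2b)\rfloor\ge400t$ blocks of length $b$. Unused coordinates pad the dimension to $d$.

There are three kinds of record.

- The null record has loss $\frac12\|\theta\|^2$.
- For each query coordinate vector $e$, the query records $\pm e$ have losses $\frac12\|\theta\|^2\mp\langle e,\theta\rangle$.
- A matrix record $G$, with $\|G\|\le1$, has loss $\frac12\|\theta\|^2+\chi(\|\theta\|^2)(\eta^2\|Gx\|^2-2\eta\langle y,Gx\rangle)$.

Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For a small absolute constant $\eta$, (1) holds with $\mu=1/2$, $C=L=2$ and $M=1$.

*The distributions.* Assign the columns evenly to the blocks of $y$, so that each block gets at most $b$ of them. Column $j$ of $G$ is $Z_j/(C_0\sqrt b)$ on its block and zero elsewhere, where the $Z_j\in\{\pm1\}^b$ are independent and uniform. Replace by zero any block of $G$ whose norm exceeds $1$. A $b\times b$ random sign matrix has expected norm $O(\sqrt b)$. So for large $C_0$, a given block is zeroed with probability at most $1/100$.

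Put mass $1/2$ on $G$, mass $p/q'$ on each query record, and the rest on the null record. To *activate* column $u$ of gadget $i$, move the mass of the records $-u_le_{i,l}$, for $l\le q'$, to the null record. This moves mass $p$.

Choose uniformly random columns $j_1,\dots,j_t$ in distinct gadgets. Let $\mathcal D$ activate all of them and let $\mathcal D'$ activate the first $t-1$.

On the unit ball, the population risk is $\frac12\|y-\eta Gx\|^2$ plus half a squared distance in the other coordinates, up to a constant. Its minimizer has
$$x^*=\alpha\sum_{j\text{ active}}e_j,\qquad y^*=\eta Gx^*.$$
In the non-smooth case this holds because $(2\alpha u,0)$ projects onto the vertex $\alpha(u,e_u)$. Indeed, $(u,-e_u)$ has inner product $q'-1$ with $(u,e_u)$, at most $q'-2$ with every other $(u',e_{u'})$, and $0$ with the origin.

This minimizer has squared norm at most $3tp^2<1$, so it is the global minimizer by convexity. It has at most $t(q'+1+b)\le s$ nonzero coordinates.

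*Accuracy reveals a column.* Draw $S'\sim(\mathcal D')^n$. Let $U$ be the positions holding the query records that activating $j_t$ removes. Replacing them by null records gives $S\sim\mathcal D^n$ with $S\setminus U=S'\setminus U$. By Markov's inequality, $|U|\le m$ with probability at least $0.99$. Make no request otherwise.

Given $S$, the set $U$ is a random thinning of its null positions. The output on $(S,U)$ is therefore independent of the order of $j_1,\dots,j_t$.

Column $j_t$ shares its block with another active column with probability at most $(1/400+1/200)/0.99<1/100$. The total expected squared error is at most $4\gamma$. By symmetry, the expected squared error on the block of $j_t$, restricted to the event that this block is not shared, is at most $4\gamma/t$.

If the block is neither shared nor zeroed, each wrong sign contributes at least $\eta^2\alpha^2/(C_0^2b)$ to that error. Let $E$ be the event that the output's signs on the block agree with $Z_{j_t}$ in at least $0.9b$ places. Since $\alpha\ge\rho/(200q)$, Markov's inequality with $C_1$ large gives $\Pr(E,\,|U|\le m)\ge0.96$.

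Now apply Definition 1 twice, through the common retained set. The output on $(S',U)$ satisfies $E$ with probability at least $(0.96-(1+e)\delta)/e^2>1/10$.

*The state must hold the column.* Let $Y$ consist of $j_1,\dots,j_{t-1}$ and the dataset $S'$ with the value of $G$ hidden. Then $Y$ is independent of $Z$. Given $Y$, the index $j_t$ is uniform on at least $D'/2$ columns and is independent of $Z$ and of the state $T$ built from $S'$. The request is determined by $(Y,j_t)$.

Since the $Z_j$ are independent,
$$I(Z_{j_t};T\mid Y,j_t)\le\frac2{D'}\sum_jI(Z_j;T\mid Y)\le\frac{2B}{D'}.$$
A guess independent of $Z_{j_t}$ achieves $E$ with probability at most $2^{-b/3}$, by Hoeffding's inequality. Fano's inequality therefore gives $2B/D'+1\ge b/30$. Hence $B\ge D'b/120$, which is the claim. ∎

## 5 Discussion

A removal mechanism has to reproduce the law of a noisy model, and this takes less information than computing the update. Structure in the model reduces both the effect of the noise and the information needed to sample it.

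Some restrictions remain. Definition 1 concerns one release, and our certificate holds separately at each time of a request stream that is independent of the private coins. Releases reuse those coins. We therefore do not claim the joint guarantee of [5], or a guarantee for requests adapted to earlier unlearned models. As in [1], the state must stay private, arithmetic is exact, and the penalty must not be tuned on the data.

Two questions about memory are open. The non-smooth lower bound uses a polyhedral constraint, so the $\ell_1$ penalty may need less memory when $n/m\ll d$. We also do not know the optimal memory for non-smooth penalties at risks well above the retraining rate.

## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

Suppose $\nu\le d'$. There are $O(1+\nu)$ blocks, and each codeword is stored in the coordinates of its block. This gives the size bounds.

By Hoeffding's inequality, except with probability $2td'e^{-\Lambda}$, every coordinate of every $x_i$ in the random basis has square at most $2\Lambda\|x_i\|^2/d'$. Fix such a basis and a block $B$. The projection $x_{i,B}$ of $x_i$ onto $B$ satisfies
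$$\|x_{i,B}\|^2/\tau^2\le\frac1{2\Lambda t^2}.$$

Put $\psi_i(c)=\langle c,x_i\rangle/\tau$. A codeword survives with probability $\prod_i\exp([\psi_i(c)]-1/t)\ge e^{-2}$. So the block has no survivor with probability at most $e^{-\Lambda}$. Otherwise the first survivor has density proportional to $\exp(\sum_i[\psi_i])$ with respect to the standard Gaussian, and this density is at most $e^2$.

The target law $N(x_B/\tau,I_B)$ has density proportional to $\exp(\sum_i\psi_i)$. The two laws therefore agree after conditioning on the event $\{|\psi_i|\le1/t\text{ for all }i\}$.

Under the survivor's law, this event fails with probability at most $2e^2te^{-\Lambda}$. Under the target law, $\psi_i$ has mean at most $1/(2\Lambda t)$ in absolute value and variance at most $1/(2\Lambda t^2)$. The failure probability there is at most $2te^{1-\Lambda}$. Hence the two laws are within total variation distance $15te^{-\Lambda}$.

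The blocks are independent given the basis, so summing over them gives distance $O(tde^{-\Lambda})$ from $N(x,\tau^2I)$.

If $\nu>d'$, apply this to each of the $p$ runs and use $pd'\le2\nu$. The final projection changes a draw from $N(x,\tau^2I)$ with probability at most $e^{-\Lambda}$. ∎

### A.2 Stability and the proximal map

We have $R_S-R_W=(|U|/n)(R_U-R_W)$. With (1) and strong convexity, this gives
$$\|\nabla R_S-\nabla R_W\|\le\rho,\qquad\|\nabla^2R_S-\nabla^2R_W\|\le\kappa\rho,\qquad\|\hat\theta_S-\hat\theta_W\|\le\rho.\tag{4}$$
Similarly, $\xi=\nabla R_S(\theta^*)-\nabla R(\theta^*)$ satisfies $\mathbb E\|\xi\|^2\le1/n$ and $\|\hat\theta_S-\theta^*\|\le\|\xi\|$.

The maps $\Psi_S$ and $\Psi_W$ are $(1-1/\kappa)$-Lipschitz, and $\|Q_j\|\le1-1/\kappa$. The map $P$ is firmly nonexpansive: $\|P(y)-P(y')\|^2\le\langle y-y',P(y)-P(y')\rangle$.

**Lemma 2.** Let $v^*=\theta^*-\nabla R(\theta^*)/\kappa$ and $V=v^*+2\sigma\,\partial h(\theta^*)$. For all $y$ and $u$:

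- (a) $\|P(y)-\theta^*\|\le\operatorname{dist}(y,V)$.
- (b) $F(P(y))-F(\theta^*)\le\frac\kappa2\operatorname{dist}(y,V)^2$.
- (c) $\big(\mathbb E\operatorname{dist}(u+\sigma g,V)^2\big)^{1/2}\le\|u-v^*\|+2\sigma\sqrt k$.
- (d) $\mathbb E\langle\sigma g,P(u+\sigma g)\rangle\le\|u-v^*\|^2+4\sigma^2k$.

*Proof.* (a) Since $-\nabla R(\theta^*)\in\partial\pi(\theta^*)$, the map $P$ sends every point of $V$ to $\theta^*$. The claim follows because $P$ is nonexpansive.

(b) Let $\theta=P(y)$, $w=\theta-\theta^*$ and $v\in V$. Optimality of $\theta$ and the subgradient inequality for $h$ at $\theta^*$ give
$$(\pi(\theta)-\pi(\theta^*))/\kappa\le\langle y-\theta-(v-v^*),w\rangle .$$
Smoothness gives $(R(\theta)-R(\theta^*))/\kappa\le\langle\theta^*-v^*,w\rangle+\frac12\|w\|^2$. The right-hand sides sum to $\langle y-v,w\rangle-\frac12\|w\|^2\le\frac12\|y-v\|^2$.

(c) The squared distance to $V$ is convex, so adding independent centered noise increases its mean. Thus
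$$\mathbb E\operatorname{dist}(v^*+\sigma g,V)^2\le\mathbb E\operatorname{dist}(v^*+2\sigma g,V)^2\le4\sigma^2k.$$
Now apply the triangle inequality.

(d) The map $P-\theta^*$ is the gradient of a convex function $f$. This gradient is $1$-Lipschitz and vanishes on $V$. Normalizing $\min f=0$ gives $0\le f\le\frac12\operatorname{dist}(\cdot,V)^2$. By convexity,
$$\langle\sigma g,\nabla f(u+\sigma g)\rangle\le f(u+2\sigma g)-f(u+\sigma g)\le\|u-v^*\|^2+\operatorname{dist}(v^*+2\sigma g,V)^2 .$$
Take expectations. ∎

### A.3 Coupling with exact Gaussian noise

Fix $S$ and a nonempty $U$, and consider the non-smooth case. Generate training and release together, one stage at a time. In the *idealized* release, replace $\zeta_j$ by $Q_j(\theta_{j-1}-a_{j-1})+\tau_jg'_j$ with a fresh $g'_j$. Define
$$\sigma g_j=b_j-u_j+\tau_jg'_j .$$

*The total noise is Gaussian.* Imagine that the halving loop never stops. The initial noise and all later increments are then independent Gaussians whose variances sum to $\sigma^2$. The actual exit is a stopping time. Given the history up to the exit, the unused increments sum to $N(0,\tau_j^2I)$. Replacing them by $\tau_jg'_j$ preserves the law of the sum. So $g_j$ is standard Gaussian and independent of all variables from earlier stages.

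*The fresh noise moves the iterate little.* The loop performs at most $\log_2d$ tests. For fixed $b$ and $\tau$, the function $g'\mapsto\|P(b+\tau g')-P(b)\|$ is $\tau$-Lipschitz. Since $\tau^2\le\rho^2/(8\kappa^2\Lambda)$, it deviates from its mean by $\rho/(2\kappa)$ in a given direction with probability at most $e^{-\Lambda}$.

If the loop exits because $\tau\sqrt d\le\rho/\kappa$, this mean is at most $\rho/\kappa$. If it exits by passing a test, the mean is at most $3\rho/(2\kappa)$ unless some test had such a deviation. Hence, except with probability $(1+\log_2d)e^{-\Lambda}$,
$$\|P(b_j+\tau_jg'_j)-a_j\|\le2\rho/\kappa.\tag{5}$$

In the idealized release,
$$y_j=b_j+\tau_jg'_j+(\Psi_W-\Psi_S)(a_{j-1})+Q_j(\theta_{j-1}-a_{j-1}).\tag{6}$$
Equations (4), (5) and (6) give $\|\theta_j-a_j\|\le(1-1/\kappa)\|\theta_{j-1}-a_{j-1}\|+3\rho/\kappa$. Since $\theta_0=a_0$, induction yields
$$\|\theta_j-a_j\|\le3\rho\quad\text{for all }j.\tag{7}$$

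Given $\tau_j$, the input of sampler $j$ is independent of that sampler's coins. While (7) holds, Lemma 1 therefore couples the real and idealized releases stage by stage.

Let $\Omega$ be the event that the two releases agree throughout and that (5) holds at every stage. We have $\sigma\ge\rho^2$ and
$$\tau_j^2\ge\min\{\sigma^2,\ \rho^2/(8\kappa^2\Lambda),\ \rho^2/(2\kappa^2d)\}.$$
So $\nu$ is bounded by a polynomial in $n,d,\kappa,\Lambda$. For $c_0$ large enough,
$$\Pr(\Omega^c)\le\min\{\delta/10,\ 1/(d+\Lambda)\}.\tag{8}$$

In the smooth case $\nabla R_S(a)=0$, so $\|x_i\|\le1/n=\rho/m$. Lemma 1 directly gives an event $\Omega$ satisfying (8) on which $\zeta=\sum_{i\in U}x_i+\sigma g_1$. In this case we set $u_1=b_1=a$ and $y_1=a+\zeta$.

### A.4 Proof of the unlearning guarantee

We use the following facts about the Rényi divergence of order $\alpha>1$ [21].

- Between $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ it equals $\alpha\|x-x'\|^2/(2\sigma^2)$.
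- It is jointly quasi-convex and does not increase under post-processing.
- Uniform bounds on conditional divergences add under sequential composition.
- A bound of $\alpha\eta^2/2$ for all $\alpha$, in both directions, implies $\approx_{\epsilon',\delta'}$ with $\epsilon'=\eta^2/2+\eta\sqrt{2\ln(1/\delta')}$.

In particular,
$$\eta\le\frac\epsilon{4\sqrt{\ln(20/\delta)}}\quad\text{implies}\quad\approx_{\epsilon/2,\,\delta/20}.\tag{9}$$

*Smooth case.* Optimality of $\hat\theta_W$ gives $\nabla R_S(\hat\theta_W)=\frac1n\sum_{i\in U}\nabla\ell(z_i,\hat\theta_W)$. Expanding both sides at $a$ and using (4) and $\|H^{-1}\|\le1$, we get
$$\Big\|\hat\theta_W-a-\sum_{i\in U}x_i\Big\|\le\tfrac32\kappa\rho^2 .$$
The reference model is $A(W)=P(\hat\theta_W+\sigma g_1)$. So (9) and (8) prove the guarantee.

*Non-smooth case.* Define the linearization error
$$e_j(\theta)=\Psi_W(a_{j-1})+Q_j(\theta-a_{j-1})-\Psi_W(\theta).$$
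If $\|\theta-a_{j-1}\|\le3\rho$, then (4) and Taylor's theorem give
$$\|e_j(\theta)\|\le3\rho^2+\tfrac12(3\rho)^2\le8\rho^2.$$
Let $\bar e_j$ be $e_j$ projected onto the ball of radius $8\rho^2$. We compare three processes, each with $\theta_j=P(y_j)$.

- Process I starts at $a_0$ and sets $y_j=\Psi_W(\theta_{j-1})+\bar e_j(\theta_{j-1})+\sigma g_j$.
- Process II is (2) started at $a_0$.
- Process III is (2) started at $\hat\theta_W$. Its output is $A(W)$.

By (7), the real release equals Process I on $\Omega$.

In Process I, the drift $\bar e_j$ depends on private variables from earlier stages, but $g_j$ is independent of them. Given $y_1,\dots,y_{j-1}$, the law of $y_j$ is thus a mixture of laws $N(\Psi_W(\theta_{j-1})+e,\sigma^2I)$ with $\|e\|\le8\rho^2$. By quasi-convexity and composition, (9) applies to Processes I and II with $\eta=8\rho^2\sqrt J/\sigma$.

Now run Processes II and III with the same $g_1,\dots,g_{J-1}$. The conditional means of their vectors $y_J$ differ by at most $(1-1/\kappa)^J\rho\le\rho^2$. So (9) applies to their outputs with $\eta=\rho^2/\sigma$.

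Chaining the two comparisons gives parameters $(\epsilon,(1+\sqrt e)\delta/20)$. The event $\Omega^c$ adds at most $e\delta/10$ to the second parameter, which stays below $\delta$.

### A.5 Proof of the risk bound

Write $\|\cdot\|_{L^2}$ for the root mean square over the data and all coins. Given the training variables through stage $j$, the vector $b_j$ is the conditional mean of $u_j+\sigma g_j$. Lemma 2(a), Jensen's inequality and Lemma 2(c) give
$$\|a_j-\theta^*\|_{L^2}\le\|\operatorname{dist}(b_j,V)\|_{L^2}\le\|\operatorname{dist}(u_j+\sigma g_j,V)\|_{L^2}\le\|u_j-v^*\|_{L^2}+2\sigma\sqrt k .$$
Also $\|u_j-v^*\|\le(1-1/\kappa)\|a_{j-1}-\theta^*\|+\|\xi\|/\kappa$. Starting from $\|\hat\theta_S-\theta^*\|_{L^2}\le n^{-1/2}$, induction bounds every quantity in the display by
$$n^{-1/2}+2\kappa\sigma\sqrt k.\tag{10}$$

On $\Omega$ we have $\|y_J-u_J-\sigma g_J\|\le3\rho$. Off $\Omega$, the projection in the sampler gives $\|y_J-b_J\|\le4\rho+\sigma(\sqrt d+\sqrt{2\Lambda})$. Both statements hold in the smooth and non-smooth cases. By (8) and (10),
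$$\mathbb E\operatorname{dist}(y_J,V)^2=O\big(1/n+k\sigma^2+\rho^2+\sigma^2(d+\Lambda)\Pr(\Omega^c)\big)=O(1/n+\rho^2+k\sigma^2).$$
Lemma 2(b) now gives the risk bound. The coupling was constructed conditionally on $S$ and $U$, so $U$ may depend on $S$. For an empty request, the same recursion applies directly to (2).

### A.6 Proof of the memory bound

In the smooth case there are $\tilde O(1+\rho^2/\sigma^2)$ codewords. Each index vetoes a given codeword with probability at most $2/m$, so a veto list has expected length at most $2n/m$. The alternative, $H^{-1}c$, takes $d$ numbers. Adding the storage counted in Lemma 1 gives the stated bound.

In the non-smooth case, stage $j$ stores $\tilde O(d\rho^2/\tau_j^2)$ numbers. Condition on $u_j$, and again imagine that the loop never stops. Consider the test at level $\tau$. We can write $b+\tau g'=u_j+\sigma g$, where $\mathbb E[\tau g'\mid g]=(\tau^2/\sigma)g$.

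Firm nonexpansiveness and the independence of $g'$ and $b$ give
$$\mathbb E\|P(b+\tau g')-P(b)\|^2\le\mathbb E\langle\tau g',P(b+\tau g')\rangle=\frac{\tau^2}{\sigma^2}\,\mathbb E\langle\sigma g,P(u_j+\sigma g)\rangle .$$
By Lemma 2(d), this is at most $\tau^2k_j$, where $k_j=4k+\|u_j-v^*\|^2/\sigma^2$.

By Markov's inequality the test fails with probability at most $\kappa^2\tau^2k_j/\rho^2$. A failure doubles $\rho^2/\tau^2$. So each level adds at most $\kappa^2k_j$ to the expectation of $\rho^2/\tau_j^2$, and
$$\mathbb E\big[\rho^2/\tau_j^2\mid u_j\big]\le\rho^2/\sigma^2+8\kappa^2\Lambda+\kappa^2k_j\log_2d .$$
By (10), $\mathbb Ek_j=O(k+1/(n\sigma^2))$. Summing over the $J$ stages completes the proof. ∎

## Appendix B: Deletion Capacity and Effective Dimension

*Proof of Theorem 2.* Take $\sigma^2=c_1\gamma/k$, with $c_1$ small in terms of $\kappa$. Theorem 1 gives excess risk at most $\gamma$ once $1/n+\rho^2\le c_1\gamma$ and $\sigma\ge\sigma_0$. The second condition says that $\rho^4JX$ is at most a small constant.

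When $J=1$, this holds for $\rho\le cX^{-1/4}$. When $J=\lceil\kappa\ln(1/\rho)\rceil$, it holds for $\rho\le c(X\ln X)^{-1/4}$. The first condition holds for small $c$ and large $n_0$.

The memory is $\tilde O(d+k\rho)=\tilde O(d)$ in the smooth case and $\tilde O(dk)$ in the non-smooth case. ∎

*Bounds on $k$.* Let $h=t\|\cdot\|_1$. A nonzero coordinate of $\theta^*$ contributes $1+t^2$ to the expected squared distance. A zero coordinate contributes $\mathbb E(|N(0,1)|-t)_+^2\le e^{-t^2/2}$. Taking $t^2=2\ln d$ gives $k\le s(1+2\ln d)+1$.

Now let $h=t\|\cdot\|_*$. The tangent space at a rank-$r$ matrix has dimension at most $2rp$, and it contributes at most $2rp+rt^2$. Its orthogonal complement contributes at most $p\,\mathbb E(\|g\|_{\rm op}-t)_+^2$. We have $\Pr(\|g\|_{\rm op}>2\sqrt p+v)\le e^{-v^2/2}$, so for $t=4\sqrt p$ this last term is at most $2pe^{-2p}\le1$. Hence $k\le18rp+1$. ∎
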